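\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\M}{\mathsf{M}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

\title{Critical Densities for Approximating Modularity\\ on Nearly Regular Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DasGupta and Desai proved that modularity clustering on $d$-regular directed graphs with $n$ nodes has an $O(\log d)$-approximation if $d\le n/(100\ln n)$, and is $\NP$-hard to approximate within $1+\eps$ for some $\eps>0$ if $d=n-4$. We determine the densities to which a logarithmic guarantee can be extended, for simple unweighted digraphs whose in- and out-degrees are all close to $\delta n$. Call $\delta$ \emph{critical} if $\delta=1$ or $\delta=1-\frac{1}{2(1+s)}$, where $s$ is a finite, possibly empty, sum of numbers $\frac{ab}{a+b}$ with $a,b$ positive integers. The critical densities form a countable closed set that begins
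\[
\tfrac12,\ \tfrac23,\ \tfrac7{10},\ \tfrac57,\ \tfrac{13}{18},\ \dots,\ \tfrac34,\ \tfrac{10}{13},\ \tfrac{17}{22},\ \dots
\]
In every neighborhood of a critical density it is $\NP$-hard to decide whether the optimal modularity is positive, and hence to approximate it within any factor. In a sufficiently small neighborhood of any other positive density there is a randomized polynomial-time $O(\log n)$-approximation. Except possibly at $\frac12$ and $\frac23$, the hardness holds for exactly regular digraphs; in particular it holds for $d=n-4$. The proof that there are no further hard densities uses the classification of root lattices.
\end{abstract}

\section{Introduction}

Interactions such as citation, predation and gene regulation have a direction. To find communities in networks of this kind, Leicht and Newman~\cite{LN} adapted the modularity measure to directed graphs. A set of nodes scores well if it spans more arcs than its in- and out-degrees predict.

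DasGupta and Desai~\cite{DD} obtained the first nontrivial approximability results for modularity, and carried them over from undirected to directed graphs. They asked whether their logarithmic approximations need a bound on the degrees. They also identified two obstacles: the optimum can be zero or nearly zero, and the quadratic form has a negative diagonal. In this paper we find exactly where these obstacles are real for nearly regular digraphs. The answer is not a single degree threshold.

\subsection{The Basic Setup for Directed Graphs}

\emph{All input digraphs are simple and unweighted}: there are no loops or repeated arcs, but $(u,v)$ and $(v,u)$ may both be present. Let $G$ have node set $V$, $n$ nodes, $m\ge1$ arcs and adjacency matrix $A=[a_{u,v}]$. The modularity of a cluster $C\subseteq V$ is\footnote{We follow~\cite{LN} in taking $m$ to be the number of arcs. This is the normalization under which the zero-sum identities used in~\cite[Section~5.1]{DD} hold.}
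\[
\M(C)=\frac1m\sum_{u,v\in C}\Big(a_{u,v}-\frac{d^{\rm out}_u d^{\rm in}_v}{m}\Big),
\]
and $\opt\ge0$ is the maximum of $\sum_C\M(C)$ over all partitions of $V$.

The \emph{density} of $G$ is $m/n^2$. We call $G$ \emph{$d$-regular} if all in- and out-degrees equal $d$, and \emph{$\eps$-nearly regular} if they all lie between $(1-\eps)m/n$ and $(1+\eps)m/n$. A \emph{tournament} in $G$ is a set of nodes any two of which are joined by exactly one arc. Finally, let
\[
\Sigma=\Big\{\sum_{i=1}^r\frac{a_ib_i}{a_i+b_i}\ :\ r\ge0,\ a_i,b_i\in\{1,2,\dots\}\Big\},
\qquad
\cH=\Big\{1-\frac1{2(1+s)}\ :\ s\in\Sigma\Big\}\cup\{1\}.
\]
The elements of $\cH$ are the \emph{critical densities}. Those below $\frac34$ are the numbers $\frac{3b+1}{4b+2}$ with $b=0,1,2,\dots$

\subsection{Brief History of the Problem}

Brandes et al.~\cite{Br} proved that maximizing modularity is $\NP$-hard. For $d$-regular digraphs, Theorem~5.1 of~\cite{DD} gives an $O(\log d)$-approximation when $d\le n/(100\ln n)$ and a $(1+\eps)$-inapproximability when $d=n-4$.

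The closest later result is due to Dinh, Li and Thai~\cite{DLT}. They showed that deciding whether $\opt>0$ is $\NP$-hard for weighted graphs, and for multigraphs with polynomially large edge multiplicities. They also gave an additive approximation. Kawase, Matsui and Miyauchi~\cite{KMM} improved it and extended it to digraphs. An additive guarantee gives no approximation ratio when $\opt$ is small.

On the structural side, McDiarmid and Skerman~\cite{MS} studied undirected graphs of zero or nearly zero modularity, such as perturbed complete multipartite graphs. R\"aty, Sudakov and Tomon~\cite{RST} proved density-dependent lower bounds for the closely related positive discrepancy of undirected graphs.

\subsection{Informal Summary of Our Results}

\head{Hardness Results}
Fix $\delta\in\cH$. Deciding whether $\opt>0$ is $\NP$-hard for digraphs whose in- and out-degrees are all $\delta n+O(1)$ (Theorems~\ref{thm:near} and~\ref{thm:top}). If $\delta\notin\{\frac12,\frac23\}$, it is $\NP$-hard for exactly regular digraphs with density in any given neighborhood of $\delta$ (Theorem~\ref{thm:reg}). For $(n-4)$-regular digraphs, the factor $1+\eps$ of~\cite{DD} can be replaced by any function of $n$ (Theorem~\ref{thm:top}).

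\head{Approximation Algorithms}
Fix a closed set $\Gamma\subseteq[0,1]$ disjoint from $\cH$. For some $\eps>0$, there is a randomized polynomial-time $O(\log n)$-approximation for $\eps$-nearly regular digraphs with density in $\Gamma$. On these digraphs, whether $\opt>0$ can be decided in deterministic polynomial time (Theorem~\ref{thm:alg}).

\medskip
Since $\cH$ is closed, the two results fit together.

\begin{corollary}\label{cor:dich}
Assume $\NP\ne\mathsf{RP}$, and let $0<\delta\le1$. The following are equivalent.
\begin{description}
\item[(a)] $\delta\notin\cH$.
\item[(b)] For some $\eps>0$, there is a randomized polynomial-time $O(\log n)$-approximation for digraphs whose in- and out-degrees all lie in $[(\delta-\eps)n,(\delta+\eps)n]$.
\item[(c)] For some $\eps>0$, there is a randomized polynomial-time approximation with some finite ratio $\rho(n)$ for these digraphs.
\end{description}
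\end{corollary}

\head{Undirected Graphs}
The critical densities below $1$ are specific to directed graphs. For sufficiently nearly regular \emph{undirected} graphs, the algorithm works at all densities bounded away from $1$ (Corollary~\ref{cor:und}).

\subsection{Comments on Our Results}

\head{Where the critical densities come from}
Semidefinite programming produces a fractional cluster, and the negative diagonal makes rounding it costly. We show that the cost is bounded unless $G$ contains a large tournament. If such a tournament coexists with small modularity, then $G$ resembles a blow-up of a Gram matrix with entries in $\{0,1,2\}$ that contains a unit vector. Near-regularity then expresses the density through the squared length of a vector in the dual of a root lattice. These squared lengths lie in $\Sigma$.

\head{Relationships to earlier techniques}
Placing a Max-Cut instance inside a graph of zero modularity is the idea behind the multigraph reduction of~\cite{DLT}. Here there are no large weights with which to adjust the threshold, and the degrees are prescribed. Our rounding extends the weight-shifting argument of Motzkin and Straus~\cite{MoS} and uses a coloring argument of Wagon~\cite{Wa}. The use of root systems for graphs with least eigenvalue $-2$ is due to Cameron, Goethals, Seidel and Shult~\cite{CGSS}. The use of Ramsey's theorem to extract structure from an eigenvalue bound goes back to Hoffman~\cite{Ho}.

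\head{What is not settled}
For \emph{exactly} regular digraphs we leave the two densities $\frac12$ and $\frac23$ open. We do not claim that the ratio $O(\log n)$ is optimal. The constants in Theorem~\ref{thm:alg}, including the exponent of the running time, depend on $\Gamma$ through a compactness argument and are not explicit.

\section{Basic Results on the Modularity Form}\label{sec:basic}

Let $J$ be the all-ones matrix. For a matrix $X$ and a set $S$, write $X[S]=\one_S\T X\one_S$. Put $k=d^{\rm out}+d^{\rm in}$, $g=d^{\rm out}-d^{\rm in}$ and
\[
W=A+A\T,\qquad Q=2J-W,\qquad B=W-\frac{kk\T-gg\T}{2m},\qquad \val=\max_{S\subseteq V}B[S].
\]
Then $\M(C)=B[C]/(2m)$ and $B\one=0$. In particular, $B[S]=B[V\setminus S]$.

\begin{lemma}\label{lem:basic}
{\bf (a)} $\val/m\le\opt\le2\,\val/m$.

\noindent{\bf (b)} For $S\subseteq V$, let $t=|S|/n$ and $f=\one_S-t\one$. Then
\begin{equation}\label{eq:center}
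B[S]=-f\T Qf-\frac{(k\T f)^2}{2m}+\frac{(g\T\one_S)^2}{2m}.
\end{equation}
The last two terms vanish if $G$ is regular.
\end{lemma}

\begin{proof}
The partition $\{S,V\setminus S\}$ has modularity $B[S]/m$. For the upper bound we use the argument of~\cite[Lemma~2.1]{DD}. Give the clusters of an optimal partition independent random signs, forming $x\in\{\pm1\}^V$. Then $4\,\val\ge\mathbb{E}[x\T Bx]=2m\,\opt$. Part~(b) follows from $B[S]=f\T Bf$ and $\one\T f=\one\T g=0$.
\end{proof}

\begin{lemma}\label{lem:real}
Let $Q$ be a symmetric matrix with entries in $\{0,1,2\}$ and all diagonal entries equal to $2$. In polynomial time we can find a digraph with this matrix $Q$ and with $|g_v|\le1$ for all $v$. If every row sum of $Q$ is the even number $2r$, the digraph is $(n-r)$-regular.
\end{lemma}

\begin{proof}
Use two opposite arcs where $Q_{u,v}=0$ and no arc where $Q_{u,v}=2$. The pairs with $Q_{u,v}=1$ form a graph. Join its nodes of odd degree to an extra node, orient each component along an Euler tour, and delete the extra node. If the row sums are even, there are no nodes of odd degree.
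\end{proof}

\begin{lemma}\label{lem:closed}
The sets $\Sigma$ and $\cH$ are closed.
\end{lemma}

\begin{proof}
We have $\frac{ab}{a+b}\ge\frac12\min\{a,b\}$. So bounded sums have boundedly many terms, and $\min\{a,b\}$ is bounded in each term. Along a subsequence, each term is either constant or tends to an integer. Nonnegative integers lie in $\Sigma$, being sums of $\frac12$'s. Thus $\Sigma$ is closed, and so is $\cH$.
\end{proof}

\head{The template}
Fix a representation $s=\sum_i\frac{a_ib_i}{a_i+b_i}$, and let $h+1$ be a multiple of $2\prod_i(a_i+b_i)$. Take a set $K$ of $h$ nodes. For each $i$, take a grid of cells with $a_i$ rows and $b_i$ columns, each cell containing $(h+1)/(a_i+b_i)$ nodes. A \emph{line} is the node set of a row or a column of a grid.

Define $Q_0$ to be $J+I$ on $K$. For any other pair of nodes, its entry is the number of lines containing both. Every row sum of $Q_0$ is $h+1$, and $n=(h+1)(1+s)-1$. Lemma~\ref{lem:real} therefore gives a regular digraph of degree
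\[
n-\frac{h+1}2=\Big(1-\frac1{2(1+s)}\Big)n+O(1),
\]
in which $K$ is a tournament. Its modularity is zero, since
\begin{equation}\label{eq:temp}
f\T Q_0f=\Big(\sum_{v\in K}f_v\Big)^2+\sum_{v\in K}f_v^2+\sum_{\text{lines }L}\Big(\sum_{v\in L}f_v\Big)^2.
\end{equation}
Call $S$ \emph{evenly spread} if, up to $O(1)$ nodes, it contains the same fraction $t'$ of $K$ and of each cell. In that case $t=t'+O(1/n)$, and the first and last terms of~\eqref{eq:temp} are $O(1)$.

\section{Hardness at the Critical Densities}

In this section $t$ and $f$ are as in Lemma~\ref{lem:basic}. Implied constants depend only on the representation of $s$. The integer $R$ is a constant chosen last, large compared with all of them.

Max-Cut is $\NP$-hard on cubic graphs~\cite{Ya}, and a locally optimal cut of a cubic graph has at least as many edges as the graph has nodes. Taking $R$ disjoint copies shows that the following problem is $\NP$-hard.
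\begin{quote}
{\sf Gap-Cut}: given a cubic graph $H$ on $u$ nodes and an integer $q$ with $u+R\le q\le 3u/2$, distinguish a maximum cut of at least $q$ (a yes-instance) from one of at most $q-R$ (a no-instance).
\end{quote}

\subsection{Nearly Regular Digraphs}

\begin{theorem}\label{thm:near}
Fix $\delta\in\cH\setminus\{1\}$. It is $\NP$-hard to decide whether $\opt>0$ for digraphs whose in- and out-degrees are all $\delta n+O(1)$.
\end{theorem}

\begin{proof}
Given an instance of {\sf Gap-Cut}, add $4(q-u)-2R+1$ isolated nodes to $H$. The resulting graph $H'$ has an odd number $\nu$ of nodes. Choose $N=\nu^2+O(1)$ such that $h=\nu+2N$ is allowed in the template for $\delta$.

Place $H'$ and a matching with $N$ edges on disjoint parts of $K$. Obtain $Q$ by adding their adjacency matrices to $Q_0$, and let $G$ be given by Lemma~\ref{lem:real}. Its degrees are as required. Also $2m\ge n^2/2$ and the entries of $k$ differ by at most $3$, so the last two terms of~\eqref{eq:center} are $O(1)$.

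Let $Q'$ be the identity on $K$ plus the two adjacency matrices. Then $f\T Qf$ is given by~\eqref{eq:temp} with its middle term replaced by $f\T Q'f$. A matching edge with $j$ ends in $S$ contributes $(j-2t)^2$ to $f\T Q'f$.

Let $\Phi_S(t)$ be the contribution of $H'$, viewed as a function of $t\in[0,1]$. Row sums of $Q'$ are at most $4$, so $\Phi_S$ is $8\nu$-Lipschitz. Moreover,
\[
\Phi_S(\tfrac12)=\frac\nu4+\frac{3u}4-\mathrm{cut}_H(S)=q-\mathrm{cut}_H(S)-\frac R2+\frac14 .
\]

\head{Proof of Completeness}
Take one side of a maximum cut of $H$ and one end of each matching edge. Add grid nodes so that the resulting set $S$ is evenly spread. Then $|t-\frac12|=O(\nu/N)$. The matching contributes $O(1)$, and $\Phi_S(t)\le-R/2+O(1)$. Hence $B[S]\ge R/2-O(1)>0$.

\head{Proof of Soundness}
By complementation it suffices to consider $0<t\le\frac12$.

\emph{Case 1: $t\ge\frac1{16}$.} Put $\gamma=\frac12-t$. The distance from $2t$ to the nearest integer is at least $\gamma/4$. Thus
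\[
f\T Qf\ge \frac{N\gamma^2}{16}+\frac R2-8\nu\gamma\ge\frac R2-O(1),
\]
and $B[S]<0$.

\emph{Case 2: $t<\frac1{16}$.} The last term of~\eqref{eq:center} is at most $2t^2$. Let $y=|S\cap K|$. If $y\ge1$, then $f\T Qf\ge f\T Q'f\ge y-8ty\ge\frac12$. If $y=0$, then $f\T Qf\ge(th)^2$. Either way $B[S]\le0$.

Thus $\val=0$, and $\opt=0$ by Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Exactly Regular Digraphs}

To preserve regularity, we compensate for each deleted arc by adding arcs. The difficulty is that added arcs may create small clusters of positive modularity.

\begin{theorem}\label{thm:reg}
Fix $\delta\in\cH\setminus\{\frac12,\frac23\}$ and $\eps>0$. It is $\NP$-hard to decide whether $\opt>0$ for $d$-regular digraphs with $|d/n-\delta|\le\eps$.
\end{theorem}

\begin{proof}
The densities $\frac34$ and $1$ are limits of other critical densities. We may therefore assume that $\delta$ corresponds to some $s\in\Sigma\setminus\{0,\frac12,1\}$.

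Such an $s$ has a representation whose first term $\frac{ab}{a+b}$ has $a<b$. Indeed, if all terms have $a_i=b_i$, then $s$ is a multiple of $\frac12$ that is at least $\frac32$, and $\frac32=\frac34+\frac34$. Fix such a representation, and put $\lambda=1-a/b\in(0,1)$.

Write $e(U)$ for the number of edges inside a set $U$.

\begin{lemma}\label{lem:source}
For each fixed rational $\theta\in(1,2)$, it is $\NP$-hard to decide whether $\max_U\big(\theta|U|-e(U)\big)$ reaches a given value in a loopless $4$-regular multigraph.
\end{lemma}

\begin{proof}
We reduce from positive 2-in-4-SAT, in which each clause requires exactly two of its four positions to be true. This problem is $\NP$-complete by Schaefer's theorem~\cite{Sc}.

For each occurrence $o$ of a variable, create nodes $o^+,o^-$ joined by a double edge. For each clause, create a positive and a negative copy of $K_4$, with nodes indexed by its four occurrences. Now add \emph{links}. Join $o^+$ to its node in the positive copy, and $o^-$ to its node in the negative copy. Order the occurrences $o_1,o_2,\dots$ of each variable cyclically, and join $o_i^-$ to $o_{i+1}^+$. The result is $4$-regular.

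Since $1<\theta<2$, the objective on a double edge is maximized exactly by choosing one node. On $K_4$ it is maximized exactly by choosing two. So $U$ attains the sum of these maxima if and only if it makes these choices and contains no link.

For such a set $U$, the cyclic links force all occurrences of a variable to choose the same sign. Read the sign $+$ as true. The positive copy of a clause then requires at least two false occurrences, and the negative copy at least two true ones. Conversely, a satisfying assignment yields such a set $U$.
\end{proof}

\head{The core}
Take an instance of Lemma~\ref{lem:source} with $\theta=2-\frac{\lambda}{2-\lambda}$, and orient it so that all in- and out-degrees are $2$. The \emph{core} has one node for each vertex and one for each arc. Define a symmetric matrix $Z$ on the core by $Z_{v,e}=1$ if $v$ is the tail of $e$, and $Z_{v,e}=-1$ if $v$ is its head. All other entries are $0$.

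The row sums of $Z$ are zero. Its positive entries form disjoint three-node paths, each consisting of one vertex and two arcs.

Consider $\Psi=\max_S\big(Z[S]-\lambda|S|\big)$ over subsets of the core. Once the set $U$ of chosen vertices is fixed, it is best to choose exactly the arcs leaving $U$. This gives
\[
(2-\lambda)\big(2|U|-e(U)\big)-\lambda|U|=(2-\lambda)\big(\theta|U|-e(U)\big).
\]
These values have bounded denominators. By taking disjoint copies, it is therefore $\NP$-hard to distinguish $\Psi\ge q$ from $\Psi\le q-R$. Here the core has $\nu\ge R$ nodes, and $R\le q=O(\nu)$.

\head{The digraph}
Take the template with $h=\nu^3+O(1)$. Let $C_1,\dots,C_b$ be the cells in the first row of the first grid. Each has size $c=(h+1)/(a+b)$. Put
\[
\tau=\frac a{a+b}<\frac12,\qquad z_0=\tau bc,
\]
and let $\phi$ be the largest integer with $(1-\lambda)(z_0-2\phi)\ge q-R/2$. Thus $0\le z_0-2\phi=O(\nu)$.

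Place the vertices of the core in $C_1$ and its arcs in $C_2$. Next place $\phi$ disjoint \emph{rings} on unused nodes. A ring has nodes $u,u'\in C_j$ and $v,v'\in C_{j+1}$, with indices modulo $b$, and extends $Z$ symmetrically by
\[
Z_{u,u'}=Z_{v,v'}=1,\qquad Z_{u,v}=Z_{u',v'}=-1.
\]
Distribute the rings as equally as possible among $j=1,\dots,b$. They fit, because each cell needs at most $2\tau c+O(\nu)$ nodes.

Set all remaining entries of $Z$ to zero, and let $Q=Q_0-Z$. The entries of $Q_0$ are $2$ within a cell and $1$ between cells of a row, so Lemma~\ref{lem:real} applies. It gives a regular digraph of degree $\delta n+O(1)$, and
\begin{equation}\label{eq:BZ}
B[S]=Z[S]-f\T Q_0f .
\end{equation}

For a set $S$, let $y=|S\cap K|$ and $z=|S\cap(C_1\cup\dots\cup C_b)|$. Let $P$ count the positive three-node paths contained in $S$. The positive entries of $Z$ form disjoint edges and three-node paths, so
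\begin{equation}\label{eq:zP}
Z[S]\le z+P.
\end{equation}
With $\kappa=(a+b)/b<2$, define
\begin{equation}\label{eq:psi}
\psi(z)=\kappa z\Big(1-\frac z{bc}\Big)
=z+\frac{\kappa}{bc}\,z(z_0-z)
=z_0+\lambda(z-z_0)-\frac\kappa{bc}(z-z_0)^2 .
\end{equation}
Let $\xi=y-th$. The first two terms of~\eqref{eq:temp} sum to
\[
\xi^2+(1-2t)\xi+ht(1-t)\ \ge\ \psi(tbc)-\tfrac12 .
\]
The first row contributes $(z-tbc)^2$, and $\psi$ is $2$-Lipschitz on $[0,bc]$. Consequently,
\begin{equation}\label{eq:upper}
B[S]\le Z[S]-\psi(z)+\tfrac32,
\end{equation}
and the two sides differ by $O(1)$ when $S$ is evenly spread.

\head{Proof of Completeness ($\Psi\ge q$)}
Choose an optimal subset of the core and one positive pair from every ring. For each $j$, initially take about half of these pairs in $C_j$ and half in $C_{j+1}$. Switching $O(\nu)$ rings then equalizes the counts in $C_1,\dots,C_b$ up to $O(1)$.

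Add nodes outside the first row so that $S$ is evenly spread. By~\eqref{eq:psi},
\[
B[S]\ge\Psi-(1-\lambda)(z_0-2\phi)-O(1)\ge R/2-O(1)>0 .
\]

\head{Proof of Soundness ($\Psi\le q-R$)}
By complementation, assume $z\le bc/2$. Let $\Lambda$ be a large constant that depends only on $a$ and $b$.

\emph{Case 1: $|z-z_0|\le\Lambda\nu$.} If $S$ contains $z'$ ring nodes, the rings contribute at most $\min\{z',2\phi\}\le\lambda z'+2(1-\lambda)\phi$ to $Z[S]$. Hence $Z[S]\le\Psi+\lambda z+2(1-\lambda)\phi$. Now~\eqref{eq:psi} and~\eqref{eq:upper} give $B[S]\le-R/2+O(1)<0$.

\emph{Case 2: $z>z_0+\Lambda\nu$.} Since $\psi$ increases on $[0,bc/2]$, we have $\psi(z)\ge z_0+\lambda\Lambda\nu-1$. Also $Z[S]\le z_0+2\nu$. So $B[S]<0$ by~\eqref{eq:upper}.

\emph{Case 3: $\Lambda\nu\le z<z_0-\Lambda\nu$.} Here $\psi(z)\ge z+\kappa\tau\Lambda\nu/2$, while $Z[S]\le z+\nu$. Again $B[S]<0$.

\emph{Case 4: $z<\Lambda\nu$.} The constant in~\eqref{eq:upper} is now too large, and we use the columns as well. Suppose $B[S]>0$. By~\eqref{eq:BZ}, $Z[S]>0$, so $z\ge2$. Also, each term of~\eqref{eq:temp} is less than $Z[S]=O(\nu)$. It follows that $T=t(h+1)$ and $y$ are $O(\nu)$, and $t=O(\nu^{-2})$.

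Put $\beta=\tau T$, and let $z_j$ be the number of nodes of $S$ in column $j$ of the first grid, for $1\le j\le b$. From~\eqref{eq:temp}, \eqref{eq:BZ} and~\eqref{eq:zP},
\[
B[S]\le P+z-y-(y-T)^2-(z-T+\beta)^2-\sum_{j=1}^b(z_j-\beta)^2+O(1/\nu).
\]
The first two squares sum to at least $\frac12(z-y+\beta)^2\ge z-y+\beta-\frac12$. Therefore $B[S]\le D+O(1/\nu)$, where
\[
D=P+\tfrac12-\beta-\sum_{j=1}^b(z_j-\beta)^2 .
\]
\begin{itemize}
\item If $P\ge1$, then $z_2\ge2P$. So $(z_2-\beta)^2\ge2P-\beta-\frac14$, and $D\le\frac34-P\le-\frac14$.
\item If $P=0$ and $\beta>1$, then $D<-\frac12$.
\item If $P=0$ and $\beta\le1$, then one column has at least two nodes of $S$, or two columns have at least one each. So $D\le\frac12-\beta-2(1-\beta)^2\le-\frac38$.
\end{itemize}
Since $\nu\ge R$ is large, each possibility contradicts $B[S]>0$.
\end{proof}

\subsection{Degree $n-4$}

\begin{theorem}\label{thm:top}
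It is $\NP$-hard to decide whether $\opt>0$ for $(n-4)$-regular digraphs.
\end{theorem}

\begin{proof}
Take an instance of {\sf Gap-Cut}. Put $x=u+R$, and choose an integer $y\ge6x$ with
\[
|2q-R-2u+12x-2y|\le1.
\]
Form the disjoint union of $H$ with all edges doubled, $x$ copies of $K_{6,6}$, and $y$ copies of $K_7$. Let $\nu$ be its number of nodes. Add $N=\nu^2$ copies of $K_4$ with all edges doubled.

This multigraph is $6$-regular. Let $Q$ be its adjacency matrix plus $2I$. Lemma~\ref{lem:real} gives an $(n-4)$-regular digraph with $B[S]=-f\T Qf$. A component $C$ contributes
\begin{equation}\label{eq:comp}
(16t-2)\,|S\cap C|-2e(S\cap C)-8t^2|C|
\end{equation}
to $B[S]$, where edges are counted with multiplicity. For a doubled $K_4$ this equals $-2(|S\cap C|-4t)^2$. The maxima of~\eqref{eq:comp} for the other parts are as follows.
\[
\begin{array}{c|ccc}
 & \text{doubled }H & K_{6,6} & K_7\\ \hline
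t=1/4 & \text{at most }2u & 6 & -3/2\\
t=1/2 & 2\,\mathrm{maxcut}(H)-2u & 12 & -2
\end{array}
\]
Their total is at most $-R$ at $t=\frac14$. At $t=\frac12$ it is at least $R-1$ for a yes-instance and at most $1-R$ for a no-instance. For fixed $S$, their total contribution is $16\nu$-Lipschitz in $t$.

\head{Proof of Completeness}
Use the optimal choices for $t=\frac12$, and two nodes of each doubled $K_4$. Then $|t-\frac12|=O(\nu/N)$, so $B[S]\ge R-O(1)>0$.

\head{Proof of Soundness}
Assume $t\le\frac12$. If $t\le\frac18$, then~\eqref{eq:comp} is never positive. Otherwise, let $\gamma$ be the distance from $t$ to $\{\frac14,\frac12\}$. Then
\[
B[S]\le1-R+16\nu\gamma-32N\gamma^2\le3-R<0.\qedhere
\]
\end{proof}

\section{Approximation Away from the Critical Densities}

Throughout this section, $\Gamma\subseteq[0,1]$ is a fixed closed set disjoint from $\cH$.

\subsection{Large Tournaments Force Modularity}

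The following theorem is where the definition of $\cH$ enters. It concerns symmetric matrices $W$ with entries in $\{0,1,2\}$ and zero diagonal. A tournament is a set on which all off-diagonal entries are $1$.

\begin{theorem}\label{thm:struct}
There is $\eta\in(0,1)$ such that for every $C>0$ there is an integer $\ell$ with the following property. Suppose that such an $n\times n$ matrix $W$ contains a tournament of size at least $\ell$, and that its row sums all lie within $\eta n$ of $2\delta n$ for some $\delta\in\Gamma$. Then some $x\in\{0,\pm1\}^n$ with $1\le\|x\|_1\le\ell$ satisfies
\[
x\T(W-2J)x>C\,\|x\|_1 .
\]
\end{theorem}

\begin{proof}
A \emph{kernel} is a standard probability space $\Omega$ together with a symmetric measurable map from $\Omega^2$ to distributions on $\{0,1,2\}$. Its \emph{$r$-sample} is the random symmetric $r\times r$ matrix with zero diagonal obtained by drawing $r$ independent points, and then independently drawing an entry for each pair. We use the compactness theorem for edge-colored graph limits.

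\begin{theorem}[\cite{LS}; see also {\cite[Section~17.1]{Lo}}]\label{thm:limit}
Every sequence of kernels has a subsequence whose $r$-samples converge in distribution, for every $r$, to those of a single kernel.
\end{theorem}

The \emph{co-degree} of a point is the expected value of $2$ minus its entry with a random point. A kernel is \emph{$C$-tame} if, for every $r$, its $r$-sample $W$ almost surely satisfies $x\T(W-2J)x\le Cr$ for all $x\in\{\pm1\}^r$.

Being $C$-tame passes to limits, since it says that certain finite matrices have probability zero. The property that almost all co-degrees lie in a given closed interval also passes to limits. Indeed, each moment of the co-degree is the expectation of a product along a star in a sample.

A \emph{Gram kernel} is given by a countable set $\cV$ of vectors in a Hilbert space and positive probabilities $(\pi_v)_{v\in\cV}$. All inner products, including squared lengths, must lie in $\{0,1,2\}$. The entry for $v,v'$ is $2-\langle v,v'\rangle$. The co-degree of $v$ is $\langle z,v\rangle$, where $z=\sum_v\pi_vv$. A Gram kernel is $0$-tame, because a sample satisfies
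\[
x\T(2J-W)x=\Big\|\sum_ix_iv_i\Big\|^2+\sum_i\big(2-\|v_i\|^2\big)\ge0 .
\]

\begin{lemma}\label{lem:gram}
A $C$-tame kernel has the same sample distributions as some Gram kernel.
\end{lemma}

\begin{proof}
We first show that the entries are deterministic almost everywhere. Otherwise, two values $a>b$ both have positive probability on a set $Y\subseteq\Omega^2$ of positive measure. By Jensen's inequality, for every $r$, two random lists of $r$ points have all their cross pairs in $Y$ with positive probability.

Condition on such lists and on the entries within each list. Fix an even $j>2C+4$. If $r$ is large, Ramsey's theorem gives $j$ points in each list with all mutual entries equal. On each of these two sets, let $x$ have equally many signs $+1$ and $-1$. With positive probability, the cross entries are $a$ where the signs agree and $b$ where they disagree. Then $x\T(W-2J)x\ge j^2-4j>2Cj$. This contradicts tameness for $2j$-samples.

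Write the deterministic kernel as $2-Q(\omega,\omega')$. The integral operator $Q$ is positive semidefinite. Otherwise, some $f\colon\Omega\to[-1,1]$ has $\langle f,Qf\rangle<0$. Give the points of an $r$-sample independent signs with means prescribed by $f$. The expectation of $x\T(W-2J)x$ is $-r(r-1)\langle f,Qf\rangle-2r$, which exceeds $Cr$ for large $r$.

The compression of $Q$ to the step functions of any finite partition has trace at most $2$. Refining the partitions shows that $Q$ has trace at most $2$. Its spectral decomposition therefore gives vectors $v_\omega\in\ell_2$ with $Q(\omega,\omega')=\langle v_\omega,v_{\omega'}\rangle$ almost everywhere.

Let $\cV$ be the support of the distribution of $v_\omega$. By continuity, the inner product takes values in $\{0,1,2\}$ on all of $\cV\times\cV$, including the diagonal. Distinct points of $\cV$ are thus at distance at least $1$. So $\cV$ is countable, and each of its points has positive probability.
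\end{proof}

We also need Witt's classification, together with the table of dual classes.

\begin{theorem}[{see \cite[Chapter~4]{CS}}]\label{thm:witt}
A positive definite integral lattice generated by finitely many vectors of squared length $1$ or $2$ is an orthogonal sum of copies of $\mathbb{Z}$, $A_r$ $(r\ge1)$, $D_r$ $(r\ge4)$, $E_6$, $E_7$ and $E_8$. The minimum squared lengths in the nonzero classes of the dual lattice modulo the lattice are
\[
A_r:\ \frac{i(r+1-i)}{r+1}\ \ (1\le i\le r),\qquad D_r:\ 1,\ \frac r4,\qquad E_6:\ \frac43,\qquad E_7:\ \frac32 .
\]
The lattices $\mathbb{Z}$ and $E_8$ are self-dual.
\end{theorem}

\begin{lemma}\label{lem:lattice}
If all co-degrees of a Gram kernel equal $w>0$, then $1/w\in\Sigma$.
\end{lemma}

\begin{proof}
Each number in Theorem~\ref{thm:witt} lies in $\Sigma$. For $A_r$ this holds by definition, and the other numbers are sums of $\frac12$, $\frac23$ and $\frac34$. Squared lengths in the same dual class differ by integers. So every vector in the dual of a lattice as in that theorem has its squared length in $\Sigma$.

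Put $y=z/w$. Then $\langle y,v\rangle=1$ for all $v\in\cV$, and $\|y\|^2=1/w$. The projection of $y$ onto the span of a finite subset of $\cV$ lies in the dual of the lattice generated by that subset. As the subset grows, these projections converge to $y$. Lemma~\ref{lem:closed} completes the proof.
\end{proof}

Now suppose that Theorem~\ref{thm:struct} is false. We take two limits.

\head{The first limit}
Fix $\eta$. For some $C$, there is a counterexample for every $\ell$. View it as a kernel by choosing a uniform node with probability $1-\eta$, and a uniform node of its tournament with probability $\eta$.

The probability of a repeated node in an $r$-sample tends to zero as $\ell\to\infty$. So a subsequence converges to a $C$-tame kernel, which we may take to be a Gram kernel by Lemma~\ref{lem:gram}. For some $\delta_\eta\in\Gamma$, its co-degrees are all within $3\eta$ of $w_\eta=2-2\delta_\eta$. Its $r$-sample is a tournament with probability at least $\eta^r$.

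We claim that $\cV$ contains a unit vector $e$. If not, a sampled tournament must consist of distinct vectors. Choose a finite set of $j$ vectors with total probability greater than $1-\eta/2$. The probability that $r$ sampled vectors are distinct is at most $\binom rj(\eta/2)^{r-j}$. For large $r$ this is less than $\eta^r$, which proves the claim.

Split $\cV$ into $\cV_0$ and $\cV_1$ according to the value of $\langle e,v\rangle$, which is $0$ or $1$ by Cauchy--Schwarz. Put $\mu=\pi(\cV_1)=\langle z,e\rangle$, so that $|\mu-w_\eta|\le3\eta$. Let $z_1=\sum_{v\in\cV_1}\pi_vv$. Since all inner products are nonnegative,
\[
\|z_1-\mu e\|^2=\|z_1\|^2-\mu^2\le\langle z_1,z\rangle-\mu^2\le\mu(w_\eta+3\eta)-\mu^2\le6\eta .
\]
In particular, $0\le\langle z_1,v\rangle\le\sqrt{12\eta}$ for every $v\in\cV_0$.

\head{The second limit}
Let $\eta\to0$ along a sequence for which $\delta_\eta\to\delta\in\Gamma$, and put $w=2-2\delta$. Since $\mu\le1$, we have $w\le1$. Since $\frac12,1\notin\Gamma$, in fact $0<w<1$.

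Condition each Gram kernel on $\cV_0$. The new co-degrees are $\langle z-z_1,v\rangle/(1-\mu)$, and they tend uniformly to $w/(1-w)$. The conditioned kernels are $0$-tame. Theorem~\ref{thm:limit} and Lemma~\ref{lem:gram} therefore give a Gram kernel whose co-degrees all equal $w/(1-w)$.

By Lemma~\ref{lem:lattice}, $s=1/w-1$ lies in $\Sigma$. But then $\delta=1-\frac1{2(1+s)}\in\cH$, a contradiction.
\end{proof}

\subsection{Logarithmic Approximation}

\begin{theorem}\label{thm:alg}
For every closed $\Gamma\subseteq[0,1]$ disjoint from $\cH$, there is $\eps>0$ such that the following hold for $\eps$-nearly regular digraphs with density in $\Gamma$.
\begin{description}
\item[(a)] Whether $\opt>0$ can be decided in deterministic polynomial time.
\item[(b)] A randomized polynomial-time algorithm finds, with probability at least $\frac12$, a partition into at most two clusters with modularity at least $\opt/O(\log n)$.
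\end{description}
\end{theorem}

\begin{proof}
Choose $\gamma\in(0,1]$ with $\Gamma\subseteq[0,1-\gamma]$, and put $\omega=\lceil3/\gamma\rceil$. Take $\eta$ from Theorem~\ref{thm:struct}, and take the integer $\ell$ that it gives for $C=1+256\,\omega^2/\eta$. Set
\[
\eps=\min\Big\{\frac\gamma6,\ \frac\eta8,\ \frac1{6\ell^2},\ \frac1{150}\Big\},\qquad c_0=2\ell\omega^2 .
\]
Let $\delta$ be the density of $G$. Every entry of $W-B$ is within $6\eps$ of $2\delta$, and so is at most $2-\gamma$. We will use three facts.
\begin{description}
\item[(F1)] Every $x$ satisfies $x\T Bx\ge x\T(W-2J)x-6\eps\|x\|_1^2$.
\item[(F2)] Call $\{u,v\}$ a \emph{double pair} if $W_{u,v}=2$. If all pairs in a set $S$ of size $\omega$ are double, then $B[S]\ge\gamma\omega^2-2\omega\ge1$.
\item[(F3)] Given vectors $x_i\in[-1,1]^V$ with disjoint supports, we can find $x\in[-1,1]^V$ with $x\T Bx\ge\sum_ix_i\T Bx_i$. To do so, add them one at a time, choosing each sign to make the new cross term nonnegative.
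\end{description}

\begin{lemma}\label{lem:tour}
Given a tournament of size $r\ge2\ell$, we can find in polynomial time an $x\in[-1,1]^V$ with $x\T Bx\ge16\,\omega^2r$.
\end{lemma}

\begin{proof}
Repeatedly find a vector as in Theorem~\ref{thm:struct} by exhaustive search, and delete its support from $W$. Stop when at least $\eta r/16$ nodes have been deleted.

Until then, the remaining matrix has order $n'\ge n/2$ and contains a tournament of size at least $\ell$. Its row sums are within $2\eps n+\eta n/8\le\eta n'$ of $2\delta n'$. So the theorem continues to apply.

By (F1), each vector found satisfies $x_i\T Bx_i\ge(C-1)\|x_i\|_1$. Now apply (F3).
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Given a rational $x\in[-1,1]^V$, we can find in deterministic polynomial time a set $S$ with $B[S]\ge\frac18\,x\T Bx-c_0$.
\end{lemma}

\begin{proof}
Put $y=(\one+x)/2$ and $\sigma=y\T By=x\T Bx/4$. We may assume $\sigma\ge0$, since otherwise $S=\emptyset$ works. Let $F=\{v:0<y_v<1\}$.

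Suppose that $B$ is not negative definite on $F$. Find a nonzero rational direction supported on $F$ on which the form is nonnegative. The objective is convex along this direction. So we can move $y$, without decreasing the objective, until another coordinate becomes integral. The directions depend only on submatrices of $B$, so bit lengths remain polynomial.

After at most $n$ moves, $B$ is negative definite on $F$. Rounding the coordinates in $F$ independently loses at most $|F|/2$ in expectation, because $B_{v,v}\ge-2$. The method of conditional expectations gives a set $S$ with $B[S]\ge\sigma-|F|$. If $|F|\le\max\{c_0,\sigma/2\}$, return $S$.

Otherwise we look for a large tournament in $F$. Since $W\prec kk\T/(2m)$ on $F$, there is no two-dimensional subspace supported on $F$ on which $W$ is positive semidefinite. This has two consequences.
\begin{itemize}
\item No two distinct nodes of $F$ have $W_{u,v}=0$.
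\item The graph of double pairs on $F$ has no induced matching with two edges. The indicator vectors of two such edges would give the form $\left(\begin{smallmatrix}4&4\\4&4\end{smallmatrix}\right)$.
\end{itemize}
By (F2), a maximum clique $U$ of this graph has fewer than $\omega$ nodes, so it can be found by exhaustive search.

We now use Wagon's argument~\cite{Wa}. For any two nodes of $U$, the nodes adjacent to neither form an independent set. For each $u\in U$, the nodes adjacent to all of $U\setminus\{u\}$ form an independent set, since $U$ is maximum. These at most $\omega^2$ sets cover $F$, and each of them is a tournament. One has size at least $|F|/\omega^2\ge2\ell$.

Lemma~\ref{lem:tour} now gives a new vector $x$ with $x\T Bx/4\ge4|F|>\max\{2\sigma,c_0\}$. Restart with this vector. The objective is $O(n^2)$, so there are $O(\log n)$ restarts. The set finally returned has value at least $\sigma/2-c_0$ for the original $\sigma$.
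\end{proof}

The additive loss $c_0$ matters when $\val$ is small. The next lemma handles that range.

\begin{lemma}[Small optima]\label{lem:small}
In deterministic polynomial time we can find a set $S$ with $B[S]\ge\min\{1,\val\}$.
\end{lemma}

\begin{proof}
Call three distinct nodes $u,v,w$ a \emph{witness} if $W_{u,v}=0$ and $W_{u,w}>W_{v,w}$. The vector with entries $1,-1,\frac12$ on $u,v,w$ satisfies $x\T(W-2J)x\ge\frac12$. Hence $x\T Bx\ge\frac14$ by (F1).

Find a maximal family of disjoint witnesses. If it has at least $32(c_0+1)$ members, (F3) and Lemma~\ref{lem:round} give $B[S]\ge1$.

Otherwise its union $X$ has bounded size. On $V\setminus X$, the condition $W_{u,v}=0$ forces the rows of $u$ and $v$ to agree outside $X$. It is therefore an equivalence relation, and entries between different classes are $1$ or $2$.

Suppose that the number of classes is at least the Ramsey number $R(\omega,2\ell)$. Among their representatives we find either $\omega$ nodes with all pairs double, or a tournament of size $2\ell$. In the first case (F2) gives $B[S]\ge1$. In the second, Lemmas~\ref{lem:tour} and~\ref{lem:round} give $B[S]\ge c_0\ge1$.

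In the remaining case, refine the classes according to their entries with $X$, and make each node of $X$ a class of its own. This partitions $V$ into boundedly many classes of identical rows of $W$.

Enumerate the polynomially many choices for the number of nodes of $S$ in each class. Each choice determines $W[S]$ and $k\T\one_S$. It remains to maximize $|g\T\one_S|$. This is done by taking either the largest values of $g$ in every class or the smallest in every class. We thus find a set with $B[S]=\val$.
\end{proof}

Lemmas~\ref{lem:small} and~\ref{lem:basic} prove part~(a). For part~(b) we use the following special case of a theorem of Nemirovski, Roos and Terlaky. It places no condition on the diagonal, because its output is fractional.

\begin{theorem}[\cite{NRT}]
There are a constant $c$ and a randomized polynomial-time algorithm with the following guarantee. Given a rational symmetric matrix $B$ of order $n\ge2$, with probability at least $\frac12$ it returns a rational $x\in[-1,1]^n$ such that
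\[
x\T Bx\ge\frac1{c\log n}\max_{y\in[-1,1]^n}y\T By-1 .
\]
\end{theorem}

The maximum is at least $4\,\val$. So Lemma~\ref{lem:round} gives a set with
\[
B[S]\ge\frac{\val}{2c\log n}-c_0-1.
\]
If $\val\ge4c(c_0+1)\log n$, this is at least $\val/(4c\log n)$. Otherwise, the set from Lemma~\ref{lem:small} has value at least $\val/O(\log n)$. Return the better of the two sets together with its complement, and apply Lemma~\ref{lem:basic}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
If $\delta\notin\cH$, Lemma~\ref{lem:closed} gives a closed neighborhood $\Gamma$ of $\delta$ that avoids $\cH$. Since $\delta>0$, Theorem~\ref{thm:alg} then gives~(b). Clearly (b) implies (c).

An algorithm as in~(c) finds a partition of positive modularity, with constant probability, whenever one exists. If $\delta\in\cH$, Theorem~\ref{thm:near} or Theorem~\ref{thm:top} would then give $\NP=\mathsf{RP}$.
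\end{proof}

\section{Other Results}

\subsection{A Ratio in Terms of the Degree}

\begin{corollary}
For every closed $\Gamma\subseteq[0,1]$ disjoint from $\cH$, there is a randomized polynomial-time $O(\log d)$-approximation for $d$-regular digraphs with $d\ge2$ and $d/n\in\Gamma$. In particular, this holds for $2\le d\le(\frac12-\gamma)n$ with any fixed $\gamma>0$.
\end{corollary}

\begin{proof}
For $d\le n/(100\ln n)$, use~\cite[Theorem~5.1(c)]{DD}. For larger $d$ we have $\log n=O(\log d)$, and Theorem~\ref{thm:alg} applies.
\end{proof}

\subsection{Comparison with Undirected Graphs}

\begin{corollary}\label{cor:und}
For every $\gamma\in(0,1)$ there is $\eps>0$ such that both conclusions of Theorem~\ref{thm:alg} hold for $\eps$-nearly regular simple undirected graphs with average degree at most $(1-\gamma)n$.
\end{corollary}

\begin{proof}
Replace each edge by two opposite arcs. This preserves modularity, and $W$ has no entry equal to $1$. Follow the proof of Theorem~\ref{thm:alg} with $\eps=\min\{\gamma/6,1/150\}$ and $c_0=\omega$.

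In Lemma~\ref{lem:round}, all pairs in the final set $F$ are double, so $|F|<\omega$. In Lemma~\ref{lem:small}, all pairs of representatives are double. Hence Lemma~\ref{lem:tour} is never called. That lemma is the only step that needs the density to avoid the critical values below $1$.
\end{proof}

\end{document}
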